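# The exact max–min relation between classification margin and committee error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The margin distribution of an ensemble gives a guarantee on the best committee of $k$ votes that can be drawn from it. Cai, Zhang and Peng bounded the error of that committee by a binomial integral and showed that the bound is tight when all margins are positive. We determine the exact max–min error of binary classification for every margin distribution and every odd $k$. It is the least of $(k+1)/2$ explicit integrals, one of which is the binomial bound. Each comes from a committee in which one classifier may be repeated and all others vote once, and none can be omitted. The new bound can be smaller, by a factor arbitrarily close to two, than the binomial bound at its best committee size, and two is the largest possible factor. We also give the exact values for finite pools, for a limited number of distinct classifiers and for unlimited committees, and a deterministic algorithm that meets the bound on a sample.

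*Keywords:* Classifier ensemble; Classification margin; Ensemble pruning; Optimal bound; Intersecting family

## 1. Introduction

Bagging and boosting produce large collections of classifiers, whose joint strength is usually described by the classification margin [5,18]. Since large ensembles are costly to evaluate, one would like to know how accurate a small committee of their members can be. Cai, Zhang and Peng [6] studied this question when only the margin distribution is known. By drawing $k$ classifiers independently, they bounded the minimal error by the integral of a binomial tail. They showed that this bound is the exact worst case when there is no mass on nonpositive margins. That assumption says that the full ensemble never errs. For ensembles that do make mistakes, the worst case was left undetermined.

The same integral appears in PAC-Bayesian analysis [15], and its dependence on $k$ has been studied closely. Esposito and Saitta [10] and Chen et al. [8] examine how easy and hard instances make a vote improve or deteriorate as it grows. Liu [16] classifies all the resulting curves for unweighted majority. Bax [2] treats sampling from a finite pool and shows that any odd number of voters can be the best one. To our knowledge, the strongest margin-only guarantee from this line of work is the binomial or hypergeometric bound minimized over the committee size. Sparsification by discrepancy methods [11] gives guarantees of another kind, which depend on the number of examples.

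We show that optimizing the size is not enough, and we find what is. One should give extra votes to a single randomly drawn classifier, which we call the chair. The chair then decides the instances whose margin is near zero, and the other members decide the rest. No other allocation of votes has a better worst case.

Several ingredients are known. Selection with repetition is an established heuristic [7]. Rules with one heavy member occur in jury theory [3], and the optimal weights for independent voters of known competence are classical [17,19]. Our main combinatorial tool is the description of profiles of intersecting families by Erdős, Frankl and Katona [9]. The case we need is reproved in Lemma 4 and the first step of Lemma 5, using Katona's cycle method [13]. Our contribution is the reduction under a budget of votes, the matching ensembles for arbitrary margin distributions, and the exact max–min formulas that follow.

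Section 2 fixes the notation and lists the results. Section 3 proves the bounds and their tightness and compares them with the earlier ones. Section 4 gives the algorithm, and Section 5 concludes.

## 2. Problem formulation

As in the analysis of [6], the label set is $Y=\{-1,+1\}$. An *ensemble* consists of a distribution $D$ on $X\times Y$, a probability space $(\Theta,\vartheta)$ and a jointly measurable family of classifiers $h(x;\theta)\in Y$. Put $\xi_\theta=y\,h(x;\theta)$, which equals $+1$ exactly when $\theta$ is correct. The margin is $mr(x,y)=E_\vartheta(\xi_\theta)$, and $F$ denotes its law on $[-1,1]$ under $D$. For a margin value $\alpha$ we always write

$$p=\frac{1+\alpha}{2},\qquad q=\frac{1-\alpha}{2}.$$

These are the probabilities that a random classifier is right and wrong, respectively. Throughout, $k=2r+1$ is odd and $I(\cdot)$ is the indicator function.

**Definition 1** (*Committee and max–min error*). A committee consists of distinct members $\theta_1,\dots,\theta_m\in\Theta$ holding positive integer numbers of votes $t_1,\dots,t_m$. Its error is $P_D(\sum_i t_i\xi_{\theta_i}\le0)$. For $d\ge1$, let

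$$V_{k,d}(F)=\sup_{\text{ensembles with margin law }F}\ \ \inf_{\text{committees with }\sum t_i\le k,\ m\le d}\ P_D\Big(\sum_i t_i\xi_{\theta_i}\le0\Big),$$

and let $V_k=V_{k,k}$.

Holding $t_i$ votes is the same as being selected $t_i$ times, which the max–min problem of [6] allows. The bound of [6, Proposition 1] is

$$V_k(F)\le\int B(\alpha,k)\,dF(\alpha),\qquad B(\alpha,k)=P(\mathrm{Bin}(k,q)\ge r+1). \tag{1}$$

**Definition 2** (*Voting rule*). A voting rule is a nondecreasing map $f:\{\pm1\}^m\to\{\pm1\}$ with $f(-z)=-f(z)$. A set of coordinates is *winning* if $f=+1$ when precisely those coordinates equal $+1$. The *profile* of $f$ is the sequence $\pi_0,\dots,\pi_m$, where $\pi_i$ is the fraction of $i$-element sets that are winning.

Supersets of winning sets are winning. Of a set and its complement exactly one is winning, so $\pi_i+\pi_{m-i}=1$. A rule errs exactly when its wrong members form a winning set. If the first member of a committee breaks ties, the committee becomes a voting rule and its error does not increase. The same is true of a vote with nonnegative real weights.

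**Definition 3** (*Chair rule*). For integers $0\le s\le\ell$, the rule $C_{\ell,s}$ has a chair with $\ell-s+1$ votes and $\ell+s$ ordinary members with one vote each.

There are $2\ell+1$ votes in total. The chair prevails if at least $s$ ordinary members agree with it, and is overruled if at least $\ell+1$ disagree. Thus $C_{\ell,0}$ follows a single classifier and $C_{\ell,\ell}$ is the simple majority. The profile of $C_{\ell,s}$ is

$$\pi_i^{\ell,s}=\begin{cases}0,& i\le s,\\ i/(\ell+s+1),& s<i\le\ell,\\ 1,& i>\ell.\end{cases} \tag{2}$$

If the members are wrong independently with probability $q$, the rule errs with probability

$$B_{\ell,s}(\alpha)=p\,P(\mathrm{Bin}(\ell+s,q)\ge\ell+1)+q\,P(\mathrm{Bin}(\ell+s,q)\ge s). \tag{3}$$

In particular, $B_{r,0}(\alpha)=q$ and $B_{r,r}(\alpha)=B(\alpha,k)$.

Our results are as follows.

1. For every $F$ and every $k=2r+1$,
$$\boxed{\;V_k(F)=\min_{0\le s\le r}\int B_{r,s}(\alpha)\,dF(\alpha).\;} \tag{4}$$
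Exact formulas also hold for $V_{k,d}$ and for finite pools (Theorem 3).
2. Without a limit on the committee, the max–min error is an explicit infimum over one real threshold (Theorem 7).
3. Formula (4) identifies all cases in which (1) is tight. It improves (1) by a factor of up to two, even after the size in (1) has been optimized (Corollary 9).

## 3. Classification margin and minimal committee error

For given $k=2r+1$ and $d$, put

$$S=\min\big(r,\lfloor (d-1)/2\rfloor\big),\qquad \ell_s=\min(r,\,d-1-s)\quad(0\le s\le S).$$

Then $s\le\ell_s$, and $C_{\ell_s,s}$ has at most $k$ votes and at most $d$ members. When $d=k$, we have $S=r$ and $\ell_s=r$.

### 3.1. Bounds from chair rules

#### 3.1.1. General classifier spaces

**Proposition 1.** *Every ensemble with margin law $F$ has a committee of at most $k$ votes and at most $d$ members whose error is at most*

$$\min_{0\le s\le S}\int B_{\ell_s,s}\,dF. \tag{5}$$

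**Proof.** We use the averaging argument of [6]. Fix $s$ and fill the positions of $C_{\ell_s,s}$ by independent draws from $\vartheta$, adding up the votes of coinciding draws. An instance of margin $\alpha$ is misclassified with probability $B_{\ell_s,s}(\alpha)$. By Fubini's theorem the expected error is $\int B_{\ell_s,s}\,dF$, and some outcome is no worse than the expectation. □

#### 3.1.2. Finite pools

Call an ensemble an *$n$-pool* if $\Theta$ has $n$ elements and $\vartheta$ is uniform. Its margins lie in the grid $\Gamma_n=\{2c/n-1:0\le c\le n\}$. For $\alpha\in\Gamma_n$ and $m=\ell+s+1\le n$, define

$$H^{(n)}_{\ell,s}(\alpha)=\sum_{i=0}^{m}\pi_i^{\ell,s}\binom{nq}{i}\binom{np}{m-i}\Big/\binom nm .$$

**Proposition 2.** *Let $d\le n$. Every $n$-pool with margin law $F$ has a committee of at most $k$ votes and at most $d$ members whose error is at most*

$$\min_{0\le s\le S}\int H^{(n)}_{\ell_s,s}\,dF. \tag{6}$$

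**Proof.** Fill the positions uniformly without replacement. At margin $\alpha$ the number of wrong members is hypergeometric, and given that number, their positions form a uniform subset. The error probability is therefore $H^{(n)}_{\ell_s,s}(\alpha)$. Average as before. □

For $d=k$, the term $s=r$ is the bound of [6, Proposition 2].

#### 3.1.3. A small example

Take a pool of five classifiers. Suppose that four are correct on half of the instances and two are correct on the other half. Random unweighted committees of sizes $1$, $3$ and $5$ have expected errors $0.40$, $0.35$ and $0.50$. Randomly assigning the votes $(3,1,1,1,1)$, which is the rule $C_{3,1}$, gives $0.30$. By Theorem 3 and Remark 2 below, no voting rule can guarantee less from this information.

### 3.2. Tightness for every margin distribution

**Theorem 3.** *Let $k$ be odd and $d\ge1$.*

(a) *For every probability law $F$ on $[-1,1]$, $V_{k,d}(F)$ equals (5). In particular, (4) holds.*

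(b) *For every $n\ge d$ and every law $F$ on $\Gamma_n$, there is an $n$-pool with margin law $F$ in which the least error of a committee with at most $k$ votes and at most $d$ members equals (6).*

**Remark 1.** In [6] the committee has exactly $k$ votes. This gives the same value (4), since each $C_{r,s}$ has exactly $k$ votes and the lower bound covers all committees with at most $k$.

**Remark 2.** If $k\ge2d-1$, every voting rule on at most $d$ variables satisfies the hypothesis of Lemma 5. The lower bounds proved below then apply to all such rules, including real-weighted and hierarchical votes.

The proof uses three lemmas. The first is a form of the result of [9], and we include its proof for completeness.

**Lemma 4.** *For a voting rule on $m$ variables, the numbers $u_i=m\pi_i/i$, $1\le i\le m/2$, are nondecreasing and lie in $[0,1]$.*

**Proof.** Place the variables around a circle in uniformly random order. For $1\le i\le m-1$, let $A_i\subseteq\mathbb Z_m$ be the set of starting points of winning arcs of length $i$, and let $x_i=|A_i|$. Then $E(x_i)=m\pi_i$ and $x_i+x_{m-i}=m$.

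Monotonicity gives $A_{i+1}\supseteq A_i\cup(A_i-1)$. This union is strictly larger than $A_i$ unless $A_i$ is empty or all of $\mathbb Z_m$. Hence, whenever $x_i>0$,

$$x_j\ge\min(m,\ x_i+j-i)\qquad(i\le j\le m-1).$$

Let $i\le m/2$ and $x_i>0$. Since $x_{m-i}=m-x_i<m$, the choice $j=m-i$ gives $m-x_i\ge x_i+m-2i$, that is, $x_i\le i$. If also $i+1\le m/2$, then

$$\frac{x_{i+1}}{i+1}\ge\frac{x_i+1}{i+1}\ge\frac{x_i}{i}.$$

The inequalities $x_i\le i$ and $x_{i+1}/(i+1)\ge x_i/i$ are trivial when $x_i=0$. Take expectations. □

Given exchangeable signs $\xi_1,\dots,\xi_d$ and a voting rule $f$ on $m\le d$ variables, write $R(f)=P(f(\xi_1,\dots,\xi_m)=-1)$. The next lemma replaces $f$ by a random chair rule without exceeding either budget.

**Lemma 5.** *Let $f$ be a voting rule on $m\le d$ variables in which every set of more than $r$ variables is winning. There is a probability vector $(\lambda_0,\dots,\lambda_S)$, depending only on $f$, $r$ and $d$, such that*

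$$R(f)=\sum_{s=0}^S\lambda_s\,R(C_{\ell_s,s}) \tag{7}$$

*for every exchangeable sequence of $d$ signs.*

**Proof.** Call a pair $(\ell,s)$ *admissible* if $0\le s\le\ell\le r$ and $\ell+s+1\le d$.

*Step 1: reduction to admissible chair rules.* Let $T=\lfloor(m-1)/2\rfloor$. Take $u_1,\dots,u_T$ from Lemma 4 and set $u_0=0$ and $u_{T+1}=1$. The numbers $\mu_s=u_{s+1}-u_s$, $0\le s\le T$, form a probability vector. Each rule $C_{m-1-s,s}$ has $m$ members, and $m-1-s\ge T$. By (2), for $0\le i\le T$,

$$\sum_{s=0}^T\mu_s\,\pi_i^{m-1-s,\,s}=\frac im\sum_{s<i}\mu_s=\frac im\,u_i=\pi_i .$$

The relation $\pi_i+\pi_{m-i}=1$ holds for all voting rules, so the two outer expressions agree for every $i$. Conditional on its size, the set of wrong members is uniform. Therefore

$$R(f)=\sum_{s=0}^T\mu_s\,R(C_{m-1-s,s}).$$

Suppose $\mu_s>0$. Then $f$ has a winning set of size $s+1$. For $s<T$ this follows from $u_{s+1}>0$. For $s=T$, take any set of size $T+1\ge m/2$. Either it or its complement is winning, and the complement can be enlarged to size $T+1$.

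The complement of a winning set of size $s+1$ is not winning, so the hypothesis gives $m-1-s\le r$. Thus every pair that occurs with positive weight is admissible.

*Step 2: using up the budget.* Let $(\ell,s)$ be admissible with $\ell<r$ and $\ell+s+1<d$. Take a chair and $N=\ell+s+1$ ordinary members, and let $Z$ be the number who disagree with the chair. Delete one ordinary member uniformly at random and apply $C_{\ell,s}$. By exchangeability, the error probability is $R(C_{\ell,s})$.

The chair is always overruled if $Z\ge\ell+2$, and never if $Z\le\ell$. If $Z=\ell+1$, it is overruled exactly when the deleted member is one of the $s$ who agree, which has probability $s/N$. So the procedure has the same output law as the following mixture:

- with probability $(\ell+1)/N$, overrule exactly when $Z\ge\ell+2$;
- with probability $s/N$, overrule exactly when $Z\ge\ell+1$.

The first rule is $C_{\ell+1,s}$. If $s<\ell$, the second is $C_{\ell,s+1}$, and

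$$R(C_{\ell,s})=\frac{\ell+1}{\ell+s+1}R(C_{\ell+1,s})+\frac{s}{\ell+s+1}R(C_{\ell,s+1}). \tag{8}$$

If $s=\ell$, the second rule outputs the majority of the $2\ell+1$ ordinary members, whose error is again $R(C_{\ell,\ell})$. Rearranging gives

$$R(C_{\ell,\ell})=R(C_{\ell+1,\ell}). \tag{9}$$

The pairs on the right of (8) and (9) are admissible, and their coordinate sum is larger by one. Repeated substitution therefore ends with a convex combination of admissible pairs satisfying $\ell=r$ or $\ell+s+1=d$. Such pairs have the form $(\ell_s,s)$ with $s\le S$. None of the coefficients depends on the law of the signs. □

We next construct ensembles with exactly the prescribed margin law. The reflection property in (a) will be needed in Section 3.3.

**Lemma 6.** *For every $F$ and $n$ there is an ensemble $\mathcal E_n$ with margin law $F$ whose classifiers are divided into $n$ blocks. Its conditional law given the margin is defined for every $\alpha\in[-1,1]$ and has the following properties.*

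(a) *For any voting rule applied to finitely many fixed classifiers, the conditional error $e(\alpha)$ is nonincreasing and satisfies $e(-\alpha)=1-e(\alpha)$.*

(b) *For $\alpha\in\Gamma_n$, classifiers in the same block agree, and the correct blocks form a uniformly random set of size $np$.*

**Proof.** Let $\Theta=\{1,\dots,n\}\times[0,1)$ with the uniform law, the first coordinate being the block. An instance is $x=(\alpha,\sigma,\rho,\eta,y)$, with label $y$. Its coordinates are independent: $\alpha\sim F$, $\sigma$ is a uniform permutation of $\{1,\dots,n\}$, $\rho$ is uniform on $[0,1)$, and $\eta,y$ are uniform signs. Writing $\{\cdot\}$ for the fractional part, put

$$z_x(i,\omega)=\frac{\sigma(i)-1+\{\rho+\eta\omega\}}{n},\qquad h(x;\theta)=\begin{cases}y,&z_x(\theta)<p,\\-y,&\text{otherwise.}\end{cases}$$

For fixed $x$, $z_x(\theta)$ is uniform on $[0,1)$ under $\vartheta$. The margin is therefore exactly $\alpha$. If $np$ is an integer, classifier $(i,\omega)$ is correct exactly when $\sigma(i)\le np$, which proves (b).

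Raising $\alpha$ with the other coordinates fixed can only turn wrong votes into right ones, so $e$ is nonincreasing.

Finally, the map $(\sigma,\rho,\eta)\mapsto(n+1-\sigma,\{-\rho\},-\eta)$ preserves the law. For each fixed $\theta$, it sends $z_x(\theta)$ to $1-z_x(\theta)$ almost surely, and $z_x(\theta)$ has no atoms. Hence the correctness signs of finitely many classifiers at margin $-\alpha$ have the joint law of the negated signs at margin $\alpha$. Since a voting rule is odd, (a) follows. □

**Proof of Theorem 3.** The upper bounds are Propositions 1 and 2. For the lower bounds, break ties so that each committee is a voting rule. Any $r+1$ members hold at least $r+1$ of the at most $2r+1$ votes, so Lemma 5 applies.

(b) Draw $\alpha\sim F$ and let a uniformly random set of $np$ classifiers be correct. Given $\alpha$, the signs of any $d$ distinct classifiers are distributed as draws without replacement. By (7), the error of any committee is at least $\sum_s\lambda_s\int H^{(n)}_{\ell_s,s}\,dF$, which is at least (6).

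(a) Fix a committee in $\mathcal E_n$, where $n\ge d$. At margins in $\Gamma_n$, members of the same block agree, so we may merge them and add their votes. The result is a committee of at most $d$ blocks with at most $k$ votes. Lemmas 5 and 6(b) give a single probability vector $\lambda$ with

$$e(\alpha)=\sum_s\lambda_sH^{(n)}_{\ell_s,s}(\alpha)\qquad\text{for all }\alpha\in\Gamma_n.$$

For arbitrary $\alpha$, let $\alpha^+$ be the least point of $\Gamma_n$ with $\alpha^+\ge\alpha$. The laws of at most $d$ draws with and without replacement differ in total variation by at most the collision probability, which is at most $d(d-1)/(2n)$. Replacing $\alpha^+$ by $\alpha$ changes $p$ by at most $1/n$, and so changes the law of at most $d$ independent signs by at most $d/n$. Consequently,

$$e(\alpha)\ge e(\alpha^+)\ge\sum_s\lambda_sB_{\ell_s,s}(\alpha)-\frac{d^2}{n}.$$

Integrating shows that every permitted committee in $\mathcal E_n$ has error at least (5) minus $d^2/n$. Let $n\to\infty$. □

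### 3.3. Unlimited committees and limiting behavior

Define $V_\infty(F)$ as in Definition 1, but with the infimum taken over all voting rules applied to any finite number of classifiers. The size may now depend on the ensemble, so the estimate $d^2/n$ is of no use and a uniform argument is required.

For an interval $J\ni0$ that is symmetric about the origin, let $L_J(\alpha)=q$ for $\alpha\in J$ and $L_J(\alpha)=I(\alpha<0)$ otherwise. Put

$$\Lambda(\tau)=\int L_{[-\tau,\tau]}\,dF=F([-1,-\tau))+\int_{[-\tau,\tau]}\frac{1-\alpha}{2}\,dF(\alpha).$$

**Theorem 7.** *For every probability law $F$ on $[-1,1]$,*

$$V_\infty(F)=\lim_{k\to\infty}V_k(F)=\inf_{0\le\tau\le1}\Lambda(\tau). \tag{10}$$

**Remark 3.** The bound (1) tends to $\Lambda(0)$, the error of the full majority vote with ties settled by a fair coin. By (10), the margin law guarantees a strictly smaller error, in the sense that $V_\infty(F)<\Lambda(0)$, if and only if for some $\tau$

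$$\int_{[-\tau,0)}(1-|\alpha|)\,dF>\int_{(0,\tau]}(1-|\alpha|)\,dF.$$

**Proof.** By definition, $V_k$ is nonincreasing in $k$ and $V_\infty\le V_k$. It suffices to prove $\lim V_k\le\inf\Lambda\le V_\infty$.

*Upper bound.* Let $\tau\in(0,1)$ be such that $\pm\tau$ are not atoms of $F$. Take $s=\lfloor r(1-\tau)/(1+\tau)\rfloor$, so that $s/(r+s)\to(1-\tau)/2$ as $r\to\infty$. By (3) and the law of large numbers, for $\alpha\ne\pm\tau$,

$$B_{r,s}(\alpha)\to p\,I(\alpha<-\tau)+q\,I(\alpha<\tau)=L_{[-\tau,\tau]}(\alpha).$$

Proposition 1 and dominated convergence give $\lim V_k\le\Lambda(\tau)$. Such $\tau$ are dense. Dominated convergence also shows that $\Lambda$ is right-continuous on $[0,1)$ and continuous at $1$. Hence $\lim V_k\le\inf\Lambda$.

*Lower bound.* Let $n$ be even, and fix any voting rule on finitely many classifiers of $\mathcal E_n$. Put $\varphi(q)=e(1-2q)$ for $0\le q\le1/2$. This function is nondecreasing, with $\varphi(0)=0$ and $\varphi(1/2)=1/2$.

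At grid margins, the rule acts as a voting rule on the $n$ blocks, some of which it may ignore. By Lemma 6(b), $\varphi(i/n)$ is the $i$th entry of the profile of that rule. By Lemma 4, the ratio $\varphi(q)/q$ is nondecreasing and at most $1$ on $\{1/n,2/n,\dots,1/2\}$. Define

$$G(q)=\sup_{0\le v\le q}\frac{\varphi(v)}{v+1/n}\quad(0\le q<1/2),\qquad G(1/2)=1.$$

Write $v^+=\lceil nv\rceil/n$ and $q^-=\lfloor nq\rfloor/n$. Since $\varphi(v)\le\varphi(v^+)\le v^+\le v+1/n$, the function $G$ takes values in $[0,1]$ and is nondecreasing. We claim that

$$|\varphi(q)-qG(q)|\le1/n. \tag{11}$$

This is clear at $q=1/2$, so let $q<1/2$. The choice $v=q$ gives $\varphi(q)\le qG(q)+1/n$. For the other direction, consider any $v\in[0,q]$. If $v=0$ or $v\ge q-1/n$, then $q\varphi(v)/(v+1/n)\le\varphi(q)$. Otherwise $0<v^+\le q^-$, and

$$\frac{q\,\varphi(v)}{v+1/n}\le\frac{q\,\varphi(v^+)}{v^+}\le\frac{q\,\varphi(q^-)}{q^-}\le\varphi(q^-)+\frac1n\le\varphi(q)+\frac1n .$$

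This proves (11).

For $0<w<1$, the set $J_w=\{\alpha:G((1-|\alpha|)/2)>w\}$ is a symmetric interval containing $0$. For $\alpha\ge0$ we have $\int_0^1L_{J_w}(\alpha)\,dw=qG(q)$. Both $e$ and $L_{J_w}$ are replaced by one minus themselves under $\alpha\mapsto-\alpha$. Thus (11) gives

$$\Big|e(\alpha)-\int_0^1L_{J_w}(\alpha)\,dw\Big|\le\frac1n\qquad(-1\le\alpha\le1).$$

Each $J_w$ is a closed symmetric interval or an increasing union of such intervals, so $\int L_{J_w}\,dF\ge\inf\Lambda$. Hence every voting rule in $\mathcal E_n$ has error at least $\inf\Lambda-1/n$, whatever its size. Let $n\to\infty$. □

### 3.4. Numerical properties and comparison with earlier bounds

The following recurrence computes the terms of (4) successively, starting from $B_{r,0}=q$.

**Lemma 8.** *For $0\le s<r$,*

$$\Delta_s(\alpha):=B_{r,s}(\alpha)-B_{r,s+1}(\alpha)=\binom{r+s}{s}(pq)^{s+1}\big(p^{\,r-s}-q^{\,r-s}\big).$$

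**Proof.** The rule $C_{r,s+1}$ has one more ordinary member than $C_{r,s}$, and both overrule the chair when at least $r+1$ members disagree with it. Their outputs differ exactly when $r$ of the first $r+s$ ordinary members disagree and the new member also disagrees. This removes an error with probability $\binom{r+s}{s}p^{r+1}q^{s+1}$ and creates one with probability $\binom{r+s}{s}q^{r+1}p^{s+1}$. □

Let $U_k(F)=\min_{j\le k,\ j\text{ odd}}\int B(\alpha,j)\,dF$ be the binomial bound at its best committee size.

**Corollary 9.**

(a) *The bound (1) is tight if and only if $\sum_{j=s}^{r-1}\int\Delta_j\,dF\ge0$ for all $0\le s<r$. This holds whenever $F(A)\ge F(-A)$ for all Borel sets $A\subseteq(0,1]$.*

(b) *Each $s\in\{0,\dots,r\}$ is the unique minimizer in (4) for some $F$.*

(c) *For every odd $k\ge7$ there is an $F$ with $V_k(F)<U_k(F)$.*

(d) *For all $F$ and all odd $k$, $\ \frac12\int B(\alpha,k)\,dF\le V_k(F)\le U_k(F)$.*

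(e) *For every $\varepsilon>0$ there are $F$ and $k$ such that $V_k(F)\le\frac14+\varepsilon$, while $\int B(\alpha,j)\,dF\ge\frac12-\varepsilon$ for every odd $j$.*

**Remark 4.** The sufficient condition in (a) includes the case $F([-1,0])=0$ of [6, Proposition 3]. It is the reflected dominance condition under which Liu [16] shows that unweighted majority improves with size. The factor $\frac12$ in (d) arises as in the familiar comparison between a majority vote and a random classifier [14].

**Proof.** (a) The sum equals $\int(B_{r,s}-B_{r,r})\,dF$, so the criterion follows from (4). Each $\Delta_j$ is odd and is nonnegative on $[0,1]$, which gives the sufficient condition.

(b) By (3), $B_{\ell,s}$ is a polynomial in $q$ that vanishes at $q=0$ to order exactly $s+1$. So $B_{r,0},\dots,B_{r,r}$ are linearly independent. The functions $g_s=1-2B_{r,s}$ are odd in $\alpha$, and they are independent too: a relation $\sum c_sg_s=0$ gives $\sum c_s=0$ at $\alpha=1$, and then $\sum c_sB_{r,s}=0$.

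The vectors $(g_0(a),\dots,g_r(a))$, $0<a\le1$, therefore span $\mathbb R^{r+1}$. Given $s^*$, choose finitely many $a_j\in(0,1]$ and nonzero reals $\nu_j$ with $\sum_j\nu_jg_s(a_j)=I(s=s^*)$ for all $s$. Let $F$ put mass proportional to $|\nu_j|$ at $\mathrm{sgn}(\nu_j)a_j$. Then $\int B_{r,s}\,dF$ equals $1/2$ for $s\ne s^*$ and is less than $1/2$ for $s=s^*$.

(c) Take $F$ from (b) with $s^*=1$. For odd $j\le k$, Lemma 5 writes $B(\cdot,j)$ as a convex combination of the $B_{r,s}$. Its integral exceeds $V_k(F)$ unless $B(\cdot,j)=B_{r,1}$. For $r\ge3$ we have $B_{r,1}\sim(r+1)q^2$ as $q\to0$. The only majority curve that vanishes to order two is $B(\cdot,3)\sim3q^2$, so equality is impossible.

(d) We have $V_k\le V_j\le\int B(\alpha,j)\,dF$ for odd $j\le k$. By Lemma 8, $B_{r,s}\ge B_{r,r}$ when $\alpha\ge0$, and $B_{r,s}\ge B_{r,0}\ge1/2$ when $\alpha\le0$. Thus $B_{r,s}\ge\frac12B(\cdot,k)$ everywhere. Apply (4).

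(e) Let $F$ put mass $1/2$ at each of $-a$ and $b$, where $0<b<1$ and $a=b(1-b)$. For odd $j$, let $\gamma(\alpha)=1-2B(\alpha,j)$. Its derivative is a positive multiple of $(1-\alpha^2)^{(j-1)/2}$, so $\gamma$ is concave on $[0,1]$. Since $\gamma(0)=0$ and $\gamma\le1$, we get $\gamma(b)-\gamma(a)\le1-a/b=b$. Hence

$$\int B(\alpha,j)\,dF=\frac12-\frac{\gamma(b)-\gamma(a)}4\ge\frac12-\frac b4 .$$

Theorem 7 gives $\lim V_k(F)\le\Lambda(a)=(1+a)/4$. Take $b$ small and then $k$ large. □

## 4. Constructing the committee

### 4.1. Algorithm

The random committee of Proposition 1 meets the bound in expectation. On a given sample, the method of conditional expectations [1] removes the randomness.

Suppose that $\Theta$ has $n$ elements with arbitrary probabilities $\vartheta$, and that $N$ labelled examples are given. Let $\alpha_1,\dots,\alpha_N$ be their margins, $\widehat F$ the empirical margin law, and $\xi_\theta(i)$ the correctness sign of $\theta$ on example $i$. Define

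$$\Phi_j(z,\alpha)=P\big(z+2\,\mathrm{Bin}(j,p)-j\le0\big).$$

This is the error probability on an example whose current vote total is $z$ when $j$ ordinary members remain to be drawn. Binomial potentials of this kind also underlie Freund's boost-by-majority algorithm [12]. Table 1 gives the procedure.

**Table 1.** Selection of a chair committee

| Stage | Operation |
|---|---|
| Input | The signs $\xi_\theta(i)$, the probabilities $\vartheta$, and the budgets $k$ and $d$. |
| Rule | Choose $s\in\{0,\dots,S\}$ minimizing $\sum_iB_{\ell_s,s}(\alpha_i)$. Put $t=\ell_s-s+1$ and $M=\ell_s+s$. |
| Chair | Choose $\theta$ minimizing $\sum_i\Phi_M(t\,\xi_\theta(i),\alpha_i)$. Give it $t$ votes and set $z_i=t\,\xi_\theta(i)$. |
| Members | For $j=M-1,\dots,0$, choose $\theta$ minimizing $\sum_i\Phi_j(z_i+\xi_\theta(i),\alpha_i)$. Give it one more vote and add $\xi_\theta(i)$ to each $z_i$. |
| Output | The chosen classifiers and their votes. |

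### 4.2. Performance guarantee

**Proposition 10.** *The procedure in Table 1 uses $O(kN(n+k))$ arithmetic operations. It returns a committee of at most $k$ votes and at most $d$ members whose error on the sample is at most $V_{k,d}(\widehat F)$.*

**Proof.** The definition of the margin gives

$$E_\vartheta\,\Phi_M(t\,\xi_\theta(i),\alpha_i)=B_{\ell_s,s}(\alpha_i),\qquad E_\vartheta\,\Phi_j(z+\xi_\theta(i),\alpha_i)=\Phi_{j+1}(z,\alpha_i).$$

By the first identity and Theorem 3, the minimized sum is at most $N\,V_{k,d}(\widehat F)$ after the chair is chosen. By the second, it never increases afterwards. Its final value is $\sum_iI(z_i\le0)$, the number of errors.

Choosing $s$ costs $O(k^2N)$ operations. Each of the at most $k$ selections needs two binomial tails per example, at total cost $O(kN)$, and $n$ sums of length $N$. □

## 5. Conclusions

We have determined exactly what the margin distribution of a binary ensemble guarantees about its best committee. The answer covers any odd budget of votes, any limit on the number of distinct members, uniform finite pools and unlimited committees. In each case, chair rules give the optimal guarantee. The binomial bound is one term of the answer, and with negative margins it can be too large by a factor approaching two, even at its best committee size.

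These are worst-case results for a known margin distribution. A particular ensemble may contain a much better committee, and we have not measured the gain on benchmark data. For more than two classes, with the margin measured against the strongest wrong class, the max–min problem is not settled here.
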